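# Vector quasivariational inclusion problems with acyclic maps without local convexity

Claude

*Autonomous unpublished manuscript*

**Abstract** Sach and Tuan proved an existence theorem for a general quasivariational inclusion problem in locally convex spaces, assuming that two compact set-valued maps have rationally acyclic values. We keep their other hypotheses and take acyclicity over a field $\Bbbk$. We show that the theorem then holds in all Hausdorff topological vector spaces if and only if $\Bbbk$ has positive characteristic. Rational acyclicity remains sufficient for a map into a locally convex space, provided that the other map is acyclic modulo infinitely many primes. The negative part rests on the construction of a compact upper semicontinuous map with rationally acyclic values and no fixed point, on a convex subset of a metrizable topological vector space.

**Keywords** Quasivariational inclusion problem · Acyclic map · Existence theorem · Local convexity · Fixed point

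## 1 Introduction

Many quasi-equilibrium problems are instances of the following model of Sach and Tuan [10]. Let $E\subset Z$ and $K\subset X$ be nonempty convex subsets of Hausdorff topological vector spaces. Let $Y$ be a topological vector space and $\alpha$ a relation on $2^Y$. Let $A:E\times K\to2^K$, $B:E\times K\to2^E$ and $F,C:E\times K^3\to2^Y$ have nonempty values.

**Problem $(P_\alpha)$:** Find $(z_0,x_0)\in B(z_0,x_0)\times A(z_0,x_0)$ such that
$$\alpha(F(z_0,x_0,x_0,\eta),C(z_0,x_0,x_0,\eta)),\qquad\forall\eta\in A(z_0,x_0).$$

Given a second relation $\beta$ and maps $G,D:E\times K^3\to2^Y$, put
$$T_\alpha(z,\xi)=\{x\in A(z,\xi):\alpha(F(z,\xi,x,\eta),C(z,\xi,x,\eta))\ \ \forall\eta\in A(z,\xi)\},$$
$$S_\beta(z,\xi)=\{x\in A(z,\xi):\beta(G(z,\xi,x,\eta),D(z,\xi,x,\eta))\ \ \forall\eta\in A(z,\xi)\}.$$
Under compactness and continuity assumptions, [10, Theorem 3.1] gives a solution if $S_\beta\subset T_\alpha$, the values of $B$ and $S_\beta$ are acyclic over $\mathbb Q$, and $X,Z$ are locally convex.

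Local convexity enters through a fixed point theorem. Park weakened it to admissibility of the convex set [7], and then to Klee approximability of the range [9]. For quasi-equilibrium problems on admissible sets, see [6]. Whether such conditions can be dropped altogether belongs to the questions around the Schauder conjecture discussed in [8].

The closest earlier work is that of Cauty [1–3]. It is asserted in [2] that metrizable locally equiconnected spaces, in particular metrizable convex sets, are algebraic absolute neighbourhood retracts. It is also asserted there that compact upper semicontinuous maps with $\mathbb Q$-acyclic values on $\mathbb Q$-acyclic spaces of the latter class have fixed points. Theorem 4.1 below shows that these two assertions cannot both be true. We do not locate the faulty step, and we use no result of [1–3]. Doubts about the published solutions of the Schauder conjecture are reported in [13, Sect. 7].

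The aim of this paper is to determine which kind of acyclicity makes local convexity unnecessary. Theorem 3.1 contains the theorem of Sach and Tuan. It removes local convexity from both spaces if the values are acyclic modulo one prime. It removes local convexity from one space if the corresponding values are acyclic modulo infinitely many primes, while the other map stays rationally acyclic. Theorem 3.2 shows that the fields for which local convexity can be deleted are exactly those of positive characteristic. Its negative half is proved in Sect. 4.

Two ideas are taken from Cauty's work: approximating by chains instead of maps, and using the free convex set over a compactum. We claim no priority for the single-valued or convex-valued consequences of Sect. 3.

## 2 Preliminaries

We write usc and lsc for upper and lower semicontinuous. A set-valued map into a convex set $K$ is *compact* if its image lies in a compact set $L\subset K$. It has *Klee approximable range* if $L$ can be chosen so that, for each neighbourhood $V$ of $0$, there is a continuous map $s$ of $L$ into a convex polytope in $K$ with $y-s(y)\in V$ for all $y\in L$. In a locally convex space, Schauder projections show that every compact map has this property.

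As in [10], $(G,D)$ is a *$\beta$-pair* if there is a map $Q$ for which one of the following holds:

1. $G$ is usc and compact-valued, $Q$ has open graph, and $\beta(G(w),D(w))\Leftrightarrow G(w)\not\subset Q(w)$.
2. $G$ is lsc, $Q$ has closed graph, and $\beta(G(w),D(w))\Leftrightarrow G(w)\subset Q(w)$.

The next statement is essentially [10, Lemma 3.1].

**Proposition 2.1** *If $A$ is continuous with closed values and $(G,D)$ is a $\beta$-pair, then $S_\beta$ has closed graph.*

*Proof* The set $\{w:G(w)\subset Q(w)\}$ is open in the first case, by the tube lemma, and closed in the second. So $\{w:\beta(G(w),D(w))\}$ is closed. Since $A$ is lsc, the set of $(z,\xi,x)$ for which the relation fails at some $\eta\in A(z,\xi)$ is open. The graph of $S_\beta$ is obtained by removing this set from the closed graph of $A$. □

A *compactum* is a compact metrizable space. A nonempty compact Hausdorff space is *$\Bbbk$-acyclic* if its reduced Čech cohomology, equivalently homology, over $\Bbbk$ vanishes. This depends only on the characteristic of $\Bbbk$. We use the following known facts.

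**(F1)** [11, Chap. 6] Acyclicity passes to finite products and inverse limits. A continuous surjection of compact Hausdorff spaces with $\Bbbk$-acyclic fibres induces isomorphisms in Čech cohomology over $\Bbbk$, also relative to a closed set and its preimage (Vietoris–Begle). For compact pairs, $\check H^*(\cdot;\mathbb Q)=\check H^*(\cdot;\mathbb Z)\otimes\mathbb Q$. The cohomology of a closed subset of a paracompact space is the direct limit of that of its neighbourhoods.

**(F2)** [12, Chaps. VII, VIII] Let $p$ be prime, let $\Gamma=\mathbb Z/p$, and let $w_j$ generate $H^j(B\Gamma;\mathbb F_p)$. Let $P$ be a compact polyhedron, and let $(u_i)$ be a homogeneous basis of $H^*(P;\mathbb F_p)$. The Borel cohomology $H^*_\Gamma(P^p)$ is generated over $H^*(B\Gamma)$ by transfers and the external powers of the $u_i$. Transfers vanish on the diagonal. The power of a class $u$ of degree $q$ restricts there to
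$$\mathrm{St}(u)=a_qw_{(p-1)q}\otimes u+(\text{terms in }H^*(B\Gamma)\otimes H^{>q}(P)),\qquad a_q\ne0.$$
The class $w_{(p-1)q}$ is not a zero divisor.

**(F3)** [4, Chaps. 8, 10] A compact semialgebraic set can be triangulated compatibly with finitely many closed semialgebraic subsets. Attaching one compact semialgebraic set to another, by a continuous semialgebraic map on a closed semialgebraic subset, gives a compact semialgebraic set.

A *connection* on a space is a continuous family of paths $\mu(x,x',\cdot)$ from $x$ to $x'$, defined near the diagonal and constant when $x=x'$.

**(F4)** [5] A metrizable space that is locally an absolute neighbourhood retract is such a retract, and has a connection. A compact polyhedron has a connection preserving all subcomplexes: pass linearly through the normalized minimum of the two vectors of barycentric coordinates.

## 3 Main result

The proof is based on three lemmas. In them $K$ is a convex subset of a Hausdorff topological vector space, $p$ is a prime, and coefficients are in $\mathbb F_p$. The symbol $\|\cdot\|$ denotes a continuous F-seminorm. Thus it is subadditive and $\|tx\|\le\|x\|$ for $|t|\le1$. The balls of such functions form a base of any vector topology. For $N\subset K$ put $N(t)=\{x\in K:\operatorname{dist}(x,N)<t\}$.

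**Lemma 3.1** *If $N$ is covered by $r$ open balls of radius $\varepsilon$, then the map of singular homology $H_k(N(\varepsilon))\to H_k(N(5p\varepsilon))$ is zero for every $k>r$.*

*Proof* It suffices to prove $g^*a=0$ whenever $a\in H^k(N(5p\varepsilon))$ and $g:P\to N(\varepsilon)$ is a map from a compact polyhedron. Let $c_1,\dots,c_r$ be the centres of the balls and put $\varphi(\xi)=(\|g(\xi)-c_i\|)_{i\le r}$. Cover $P^p$ by the invariant open sets
$$U_1=\{|\varphi(\xi_i)-\varphi(\xi_j)|_\infty<\varepsilon\ \ \forall i,j\},\qquad U_2=\{\text{the }\varphi(\xi_i)\text{ are not all equal}\}.$$

On $U_1$ the points $g(\xi_i)$ are less than $5\varepsilon$ apart, so their arithmetic mean lies in $N(5p\varepsilon)$. The mean is invariant. It therefore pulls $a$ back to a class $\tilde a\in H^k_\Gamma(U_1)$, which equals $1\otimes g^*a$ on the diagonal.

The set $U_2$ maps equivariantly to the unit sphere of $(\mathbb R^r)^p/\mathbb R^r$. This is a free $\Gamma$-sphere of dimension $(p-1)r-1$, so $w_{(p-1)r}$ vanishes on $U_2$. By Mayer–Vietoris, $w_{(p-1)r}\tilde a$ extends to $P^p$. Hence (F2) gives
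$$w_{(p-1)r}\otimes g^*a=\sum_i\omega_i\,\mathrm{St}(u_i),\qquad\omega_i\in H^*(B\Gamma).$$

Suppose $g^*a\neq0$, and let $q$ be the least degree of a $u_i$ with $\omega_i\ne0$. The component of the right side in $H^*(B\Gamma)\otimes H^q(P)$ is a nonzero multiple of $w_{(p-1)q}$. Thus $q=k$ and $(p-1)k\le(p-1)r$, a contradiction. □

**Lemma 3.2** *Let $L\subset K$ be nonempty and compact. There are $m\geq1$, a compact polyhedron $P$ and continuous maps $\psi:L\to\mathbb R^m\subset S^m$, $b:P\to S^m$, $g:P\to K$ such that $b^*\ne0$ on $H^m(S^m)$ and*
$$b(\xi)=\psi(y)\ \Longrightarrow\ \|g(\xi)-y\|<1.\tag{3.1}$$

*Proof* Write $L=L_1\cup\dots\cup L_h$ with compact sets of diameter at most $1/4$. Choose $\varepsilon_j=(5p)^j\varepsilon_0>0$ with $\varepsilon_{h+1}<1/4$. Cover $L$ by $r$ balls of radius $\varepsilon_0$, put $N=r+1$, and take $0<\delta<\varepsilon_0/(N+1)$.

Let $\psi$ list the distances to the points of a finite $\delta/3$-net of $L$. By compactness, $S^m$ has a triangulation so fine that $\|y-y'\|<\delta$ whenever $\psi(y),\psi(y')$ are within twice the mesh. For each vertex $v$ choose $y_v\in L$ with $\psi(y_v)$ nearest to $v$. If a simplex contains $\psi(y)$, then $\|y_v-y\|<\delta$ for all its vertices.

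For $1\le a\le h$, let $M_a$ consist of the simplices meeting $\psi(L_a)$ and their faces. Let $M_0$ consist of the simplices missing $\psi(L)$. Put $I(\sigma)=\{a:\sigma\in M_a\}\neq\emptyset$. Set $V^j_I=K$ if $0\in I$, and $V^j_I=(\bigcup_{a\in I}L_a)(\varepsilon_j)$ otherwise. Since $I$ increases on passing to faces,
$$\mathcal W^j=\bigoplus_\sigma\sigma\otimes S_*(V^j_{I(\sigma)})$$
is a subcomplex of $C_*(S^m)\otimes S_*(K)$. Here $C_*$ denotes simplicial chains and $S_*$ singular chains. Let $\mathcal L^j\subset\mathcal W^j$ be the part with $\dim\sigma<m-N$.

We claim that $H_{m-1}(\mathcal L^0)\to H_{m-1}(\mathcal L^{h+1})$ is zero. Filter $\mathcal L^j$ by the subcomplexes with $|I(\sigma)|\ge i$, for $1\le i\le h+2$. The successive quotients are sums of complexes $C_I\otimes S_*(V^j_I)$, with $C_I$ concentrated in degrees below $m-N$. By the Künneth formula, their homology in degree $m-1$ involves only $H_k(V_I^j)$ with $k\ge N$. By Lemma 3.1, passing from $j$ to $j+1$ moves a cycle, modulo boundaries, one step deeper into the filtration. The last term is zero, which proves the claim.

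Order the vertices and apply the Alexander–Whitney diagonal to the fundamental cycle of $S^m$. In the second factor, replace each $[v_0,\dots,v_k]$ by the affine simplex $[y_{v_0},\dots,y_{v_k}]$. Write the resulting cycle as $z'+z''$, where $z'$ collects the terms with $k\le N$.

Since $(N+1)\delta<\varepsilon_0$, we have $z'\in\mathcal W^0$. Hence $\partial z'=-\partial z''$ lies in $\mathcal L^0$, and $\partial z'=\partial c$ for some $c\in\mathcal L^{h+1}$. By the cross product, $z'-c$ yields a singular cycle in $\bigcup_\sigma\sigma\times V^{h+1}_{I(\sigma)}$ which projects to the fundamental class of $S^m$. Let $(b,g)$ be a map from a compact polyhedron into this union that carries the cycle.

Suppose $(b(\xi),g(\xi))\in\sigma\times V^{h+1}_{I(\sigma)}$ and $b(\xi)=\psi(y)$. Then $0\notin I(\sigma)$, so $g(\xi)$ is within $1/4$ of some $L_a$ with $a\in I(\sigma)$. Also $y$ is within $\delta$ of $L_a$. This gives (3.1). □

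**Lemma 3.3** *Let $\mathbb D$ be a closed $n$-ball, $n\ge0$, and let $\Phi:\mathbb D\times K\to2^K$ be a compact map with closed graph and $\mathbb F_p$-acyclic values. Put $\Sigma=\{(d,x):x\in\Phi(d,x)\}$, and let $\partial$ indicate the part over $\partial\mathbb D$. Then the generator $o$ of $H^n(\mathbb D,\partial\mathbb D)$ has nonzero pullback in $\check H^n(\Sigma,\partial\Sigma)$. In particular, $\Sigma\ne\emptyset$.*

*Proof* Let the compact set $L\subset K$ contain all values. Replacing $K$ by the $\sigma$-compact set $\operatorname{co}L$, we may assume that $\mathbb D\times K$ is paracompact. Suppose that the pullback is zero. By (F1) and the five lemma, it is zero on $(O,\partial O)$ for some open $O\supset\Sigma$.

The differences $x-y$ with $(d,x)\notin O$ and $y\in\Phi(d,x)$ stay outside a neighbourhood of $0$. Otherwise compactness of $\mathbb D\times L$ would give a point of $\Sigma\setminus O$. Choose $\|\cdot\|$ to be at least $1$ on these differences, and apply Lemma 3.2.

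By (3.1), the open sets $\{(d,g(\xi))\in O\}$ and $\{b(\xi)\notin\psi(\Phi(d,g(\xi)))\}$ cover $\mathbb D\times P$. Shrink them to a closed cover $N_1,N_2$. The class $o$ vanishes on $(N_1,\partial N_1)$.

Let $\sigma$ generate $H^m(S^m)$. On the compact set
$$\{(d,\xi,y):(d,\xi)\in N_2,\ y\in\Phi(d,g(\xi))\}$$
the maps $b(\xi)$ and $\psi(y)$ never agree. So $b$ is homotopic there to the antipode of $\psi$, which is not onto. By Vietoris–Begle, $b^*\sigma$ vanishes on $N_2$. Hence $o\times b^*\sigma=0$ on $(\mathbb D,\partial\mathbb D)\times P$, contrary to the Künneth formula. □

**Theorem 3.1** *Let $X,Z$ be arbitrary Hausdorff topological vector spaces. Let $A$ be compact and continuous with closed values, and let $B$ be compact and usc with compact values. Let $(G,D)$ be a $\beta$-pair such that $S_\beta\subset T_\alpha$ and $S_\beta$ has nonempty values. Assume one of the following:*

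*(i) There is a prime $p$ such that all values of $B$ and $S_\beta$ are $\mathbb F_p$-acyclic.*

*(ii) One of $B,S_\beta$ has Klee approximable range and $\mathbb Q$-acyclic values, and there are infinitely many primes $p$ such that all values of the other are $\mathbb F_p$-acyclic.*

*(iii) Both maps have Klee approximable range and $\mathbb Q$-acyclic values.*

*Then Problem $(P_\alpha)$ has a solution.*

*Proof* As in [10], it suffices to find a fixed point of $B\times S_\beta$. Both maps are compact and have closed graph (Proposition 2.1). In case (i), apply Lemma 3.3 with $n=0$.

In case (ii), denote the maps by $\Phi_i:K_1\times K_2\to2^{K_i}$, where $\Phi_1$ is the rationally acyclic one. Fix a neighbourhood $V$ of $0$, and take a corresponding map $s$ into a convex polytope $\mathbb D\subset K_1$. Identify $\mathbb D$ with a ball, and put $\Sigma=\{(d,x)\in\mathbb D\times K_2:x\in\Phi_2(d,x)\}$.

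By Lemma 3.3, the pullback of the integral class $o$ to $(\Sigma,\partial\Sigma)$ is nonzero modulo infinitely many primes. So it has infinite order. By (F1), it is rationally nonzero on $(\Sigma',\partial\Sigma')$, where
$$\Sigma'=\{(d,x,y):(d,x)\in\Sigma,\ y\in\Phi_1(d,x)\}.$$
If $s(y)\ne d$ throughout $\Sigma'$, pushing $d$ along the ray from $s(y)$ would deform the projection into $\partial\mathbb D$, relative to $\partial\Sigma'$. The class would then vanish. Thus $y-d\in V$ at some point of $\Sigma'$. Letting $V$ shrink and passing to a subnet gives a fixed point.

In case (iii), apply the same argument to $\Phi_1=B\times S_\beta$, with $K_2$ a point. □

**Remark 3.1** Case (iii) contains [10, Theorem 3.1], and it also follows from [9]. Case (ii) is not contained in case (i). For example, a shrinking wedge of Moore spaces, one for each prime, is $\mathbb Q$-acyclic but is $\mathbb F_p$-acyclic for no $p$.

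**Theorem 3.2** *Let $\Bbbk$ be a field. The statement obtained from Theorem 3.1 by replacing (i)–(iii) with "all values of $B$ and $S_\beta$ are $\Bbbk$-acyclic" is true if and only if $\operatorname{char}\Bbbk>0$. In characteristic zero it fails even when $X$ is metrizable, $E$ is a point and $A$ is constant.*

*Proof* Sufficiency is case (i). For the converse, take $K\subset X$ and $\Phi$ from Theorem 4.1 below, and a compact set $L\subset K$ containing the values of $\Phi$. Put $E=\{0\}$, $B\equiv\{0\}$, $A\equiv L$ and $Y=X$. Let $F=G=\{x\}$ and $C=D=\Phi(\xi)$ at $(z,\xi,x,\eta)$, and let $\alpha=\beta$ be inclusion. Then $(G,D)$ is a $\beta$-pair and $S_\beta(0,\xi)=T_\alpha(0,\xi)=\Phi(\xi)$. A solution would be a fixed point of $\Phi$. □

## 4 The rational case

In this section "acyclic" means $\mathbb Q$-acyclic, and letters no longer refer to the data of $(P_\alpha)$. We write $\mathbb S=\mathbb C\cup\{\infty\}$ and $Q=[0,1]^{\mathbb N}$.

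**Theorem 4.1** *There are a nonempty convex subset of a metrizable topological vector space and a compact usc map of this set into itself which has compact acyclic values and no fixed point.*

We first build acyclic compacta with free cyclic actions (Lemma 4.1). We then resolve one of them repeatedly so that nearby points can be joined (Lemma 4.2). Finally, we use the free actions to merge the atoms of a measure without ordering them (Lemma 4.3).

**Definition 4.1** A compactum $Y$ is *periodic* if it is equipped with

- closed sets $B\subset T\subset Y$, called the *core* and the *tail*,
- a retraction $r:T\to B$,
- a continuous *height* $h:T\setminus B\to[0,\infty)$,
- a continuous product $T\times\mathbb S\to T$,

subject to the following conditions.

(a) The set $\{h>0\}$ is open in $Y$. The sets $Y_n=Y\setminus\{h>n\}$, $n\geq1$, carry compatible structures of compact semialgebraic sets, in which the restrictions of all the data are semialgebraic.

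(b) $r(yz)=r(y)$, and $yz=r(y)$ if $y\in B$ or $z=\infty$.

(c) The product maps $(T\setminus B)\times\mathbb C$ bijectively onto $\{h\ge1\}$, and $h(yz)=h(y)+1$ there.

By compactness the bijection in (c) is a homeomorphism. Also,
$$h(y_k)\to\infty\ \text{ and }\ r(y_k)\to y\quad\Longrightarrow\quad y_k\to y,\tag{4.1}$$
since all cluster points lie in $B$. A compact semialgebraic set is periodic with empty tail.

**Lemma 4.1** *For every prime $p$ there is an acyclic periodic space with a free action of $\Gamma=\mathbb Z/p$. Every finite group acts freely on some acyclic compactum.*

*Proof* Let $J$ be the one-point compactification, by $*$, of $\bigsqcup_{n\ge0}\mathbb R^2\times\mathbb C^n$. Write its other points as $w=(\omega,\eta,u)$ with $u\in\mathbb C^n$. Put $\kappa(t)=t-1/t$, and define a continuous map $\theta:\mathbb S\times J\to J$ by
$$\theta(z,w)=\begin{cases}(\kappa(-\omega),\eta,u),&\omega<0,\\(\kappa(\omega),\eta,(z,u)),&\omega>0,\ z\ne\infty,\\ *&\text{otherwise.}\end{cases}$$

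Let $\Gamma$ act on $S^3\subset\mathbb C^2$ by scalars. Choose a closed round ball with disjoint translates. Identify their union with $\Gamma\times\mathbb D^3$, and $\partial\mathbb D^3$ with $\mathbb S$. Let $M$ be the closure of the complement of the balls. Form $X$ by attaching $\Gamma\times\mathbb D^3\times J$ to $M\times J$ along
$$(g,z,w)\mapsto((g,z),\theta(z,w)),\qquad z\in\mathbb S.$$
The group acts freely on $X$, and the projection $r$ retracts $X$ onto $B=S^3\times\{*\}$.

The space $X\setminus B$ is the union of the closed set $M\times(J\setminus\{*\})$ and its open complement. Let $x_n$ generate $H_c^{2n+2}(\mathbb R^2\times\mathbb C^n)$, let $\sigma$ generate $H^2(\mathbb S)$, and put $x_{-1}=0$. Then $\theta^*x_n=\pm1\otimes x_n\pm\sigma\otimes x_{n-1}$. So the connecting map in compactly supported cohomology is
$$1\otimes x_n\mapsto\pm(1,\dots,1)\otimes x_{n-1},\qquad c\otimes x_n\mapsto\pm\delta c\otimes x_n\quad(c\in H^2(M)).$$
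Here $\delta$ maps $H^2(M)$ isomorphically onto the vectors of sum zero in $H^3(S^3,M)=\mathbb Q^p$. The connecting map is therefore onto, with kernel spanned by $1\otimes x_0$. Thus $\check H^q(X)$ is $\mathbb Q$ for $q=0,2,3$ and is zero otherwise.

Let $X_0\subset X$ consist of $B$, the points over $M$ with $n\le1$, and the points over the open balls with $n=0$. It is compact, semialgebraic, invariant and simply connected. Since $H^q_c(X\setminus X_0)=0$ for $q\le5$, it has the cohomology of $X$ in degrees at most $4$. Its groups $H_2$ and $H_3$ are generated by a fibre sphere and by $B$, and $\Gamma$ acts trivially on both.

Attach a free orbit of 3-cells along an orbit of fibre 2-spheres. This kills $H_2$ and makes $H_3$ an extension of the augmentation ideal by $\mathbb Q$. Hence $H_3\cong\mathbb Q[\Gamma]$. The Hurewicz map in degree 3 is onto for simply connected spaces. So some generator of this module is represented by a semialgebraic map of $S^3$. Attach a free orbit of 4-cells along it.

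Let $Y$ be $X$ with these cells attached. Its reduced cohomology vanishes in degrees at most $4$ by the computation just made. In higher degrees it agrees with that of $X$. So $Y$ is acyclic, and $\Gamma$ acts freely on it.

Define $\ell$ on $X\setminus B$ by $\ell=n$ over $M$, and by
$$\ell(g,x,w)=n+\frac{\max(\omega,0)}{|\omega|+1-|x|}$$
over the balls. This function is continuous, and $\ell\le1$ on $X_0\setminus B$. Put $T=B\cup\{\ell\ge2\}$ and $h=\ell-2$. Let the product append $z$ at the right end of $u$. This operation commutes with $\theta$, and makes $Y$ periodic.

Now let $G$ be a finite group. For each subgroup $\Gamma$ of prime order, take the space of $\Gamma$-equivariant maps from $G$ into the corresponding $Y$, with $G$ acting by right translation. It is a finite power of $Y$, and $\Gamma$ acts freely on it. The product of these spaces is an acyclic compactum on which $G$ acts freely. □

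**Lemma 4.2** *Let $Y$ be periodic. There are a finite product $X$ of periodic spaces, a compact set $K\subset X$, and a continuous map $\pi$ from a neighbourhood of $K$ to $Y$, such that:*

*(i) $\pi|_K$ is onto and has acyclic fibres.*

*(ii) On a neighbourhood of the diagonal of $K$ in $X\times X$, there is a continuous family of paths $\lambda(\xi,\xi',\cdot)$ in $Y$ from $\pi(\xi)$ to $\pi(\xi')$, constant when $\xi=\xi'$.*

*Proof* If the tail is empty, take the identity and use (F4). Otherwise, think of tail points as words. We shall cut a word at a position determined by the real part of its last letter. Two words with nearby cuts will be joined through the word made of the prefix of one and the suffix of the other.

Regard $D=Y_4\supset B$ as a subset of some $\mathbb R^N$, and fix a retraction $\varrho$ of a neighbourhood onto $D$.

*Step 1. Prefixes and suffixes.* Let $H$ be the one-point compactification, by $*$, of $\bigsqcup_{n\ge0}\mathbb C^n\times\mathbb R$. For $u=(u_1,\dots,u_n,\eta)$, put $zu=(z,u_1,\dots,u_n,\eta)$ and $uz=(u_1,\dots,u_n,z,\eta)$. Both are $*$ if $z=\infty$ or $u=*$. Define
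$$E^\circ=(T\times\mathbb S\times[0,1])\cup(T\times[1,2]),\qquad(y,z,1)\sim(yz,1),\quad(y,z,0)\sim(y,2),$$
$$F=(H\times\mathbb S\times[0,1])\cup(H\times[1,2]),\qquad(u,z,1)\sim(u,1),\quad(u,z,0)\sim(zu,2).$$
The last coordinate $s\in\mathbb R/2\mathbb Z$ is the *phase*. For $0<s<1$ we call $z$ the *letter*.

The cores $B_E$ and $B_F$ are given by $y\in B$ and by $u=*$. The retractions replace $y$ by $r(y)$ and $u$ by $*$. Off the cores, define continuous heights
$$a(y,z,s)=h(y)-1+\tfrac s2,\qquad a(y,s)=h(y)-2+\tfrac s2,\qquad b(u,z,s)=b(u,s)=n+1-\tfrac s2.$$
Put $E=B_E\cup\{a\ge0\}$.

Both $E$ and $F$ are periodic, each being its own tail. On $F$, multiplication by $t$ replaces $u$ by $ut$. For $E$, choose a semialgebraic path $R_s\in U(2)$, $1\le s\le2$, from the interchange of coordinates to the identity. If $(y,s)\in E\setminus B_E$, then $h(y)\ge1$, so $y=y^\circ z$ uniquely. Put
$$(y,z,s)t=(yt,z,s),\qquad(y^\circ z,s)t=(y^\circ z't',s),\quad\text{where }(z',t')=R_s(z,t).$$
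By (b), the double product factors through $T\times(\mathbb C^2\cup\{\infty\})$, so the second formula extends continuously to the degenerate cases. The two formulas respect the identifications, and they satisfy (b) and (c). Condition (a) follows from (F3).

*Step 2. Concatenation.* Fix a homeomorphism $\nu:(0,1)\to\mathbb R$. For $y\in T$, $u\in H$ and $\tau\in[0,1]$, put
$$\langle y,u,\tau\rangle=y\,u_1\cdots u_n\,(\nu(\tau)+i\eta),$$
with value $r(y)$ if $u=*$ or $\tau\in\{0,1\}$. This is continuous by (4.1), and $\langle yz,u,\tau\rangle=\langle y,zu,\tau\rangle$.

For $e=(y,z,s)$ and $f=(u,z,s)$, put $e^-=y$, $e^+=yz$, $f^-=u$ and $f^+=zu$. For $e=(y,s)$ and $f=(u,s)$, put $e^\pm=y$ and $f^\pm=u$. Then $e^-,f^+$ are well defined and continuous off phase $1$, and $e^+,f^-$ are so off phase $0$.

Let $W\subset E\times F$ be the open set of pairs satisfying two conditions: the phases differ by less than $1/10$, and the letters are not antipodal if the phase $s$ of $e$ lies in $[1/4,3/4]$. For $x=(e,f)\in W$ put
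$$P(x,\tau)=\begin{cases}\langle e^-,f^+,\tau\rangle,&-1/2\le s\le1/4,\\ \langle e^-\zeta,f^-,\tau\rangle,&1/4\le s\le3/4,\\ \langle e^+,f^-,\tau\rangle,&3/4\le s\le3/2.\end{cases}$$
Here $\zeta$ is the point with parameter $2s-1/2$ on the shortest spherical arc from the letter of $f$ to that of $e$. The formulas agree on overlaps, so $P$ is continuous.

The set $\Omega=\{x\in W:P(x,1/2)\notin B\}$ is open in $(E\setminus B_E)\times(F\setminus B_F)$. For $x\notin\Omega$ the path $P(x,\cdot)$ is constant. Put
$$\tau(x)=\frac{a(e)}{\max(a(e)+b(f),1)}$$
on $\Omega$, and $\tau(x)=0$ elsewhere. Then
$$c_j(x,t)=P(x,(1-t)\tau(x)+tj)\quad(j=0,1),\qquad\pi_0(x)=P(x,\tau(x))$$
are continuous, and $c_j(x,1)\in B$.

Consider the closed sets
$$A_1=B_E\cup\{a=0\},\qquad A_2=B_F\cup\{b=0\},$$
$$A_3=B_E\cup\{(y,\infty,s)\in E:0\le s\le1\},\qquad A_3'=B_F\cup\{(u,\infty,s):0\le s\le1\}.$$
For $x=(e,f)\in W$ we have
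$$e\in A_1\Rightarrow c_0(x,\cdot)\subset B,\qquad f\in A_2\Rightarrow c_1(x,\cdot)\subset D,\qquad x\in A_3\times A_3'\Rightarrow x\notin\Omega.\tag{4.2}$$
The first holds because $\tau(x)=0$. For the second, let $x\in\Omega$, so that $f=(u,2)$ with $n=0$. If $a(e)\ge1$, then $\tau(x)=1$. Otherwise $h(e^-)<3$, and $P(x,\cdot)\subset Y_4$. For the third, if neither point is in its core, the applicable formula for $P$ contains a factor $\infty$.

*Step 3. The set $K$.* Let $M\subset W$ be the compact set of pairs with equal phases and, for phases in $(0,1)$, equal letters. Let $Z_1,Z_2,Z_3\subset M$ be defined by the three hypotheses in (4.2), and let $Z$ be their union. Put
$$V=\{y(\nu(\tau)+i\eta):h(y)>1,\ 0<\tau<\min(h(y)-1,1),\ \eta\in\mathbb R\}.$$
This set is open, and $Y\setminus V\subset D$.

A pair in $M\cap\Omega$ has $P(x,\tau)=y(\nu(\tau)+i\eta)$ with $h(y)=a+b+1$. Conversely, fix $y$ with $h(y)>1$, a real $\eta$, and $b\in(0,h(y)-1)$. Then $b$ determines $n$ and the phase. By (c), exactly one pair in $M\cap\Omega$ has these data. As $b$ varies, $\tau(x)$ runs bijectively through $(0,\min(h(y)-1,1))$. The endpoints correspond to $a=0$ and $b=0$. Also $M\setminus\Omega\subset Z$. Therefore
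$$\pi_0:M\setminus Z\to V\text{ is bijective},\qquad\pi_0(Z)\cap V=\emptyset.\tag{4.3}$$

Let $\Delta=\{w\in\mathbb R^3_+:|w|\le1\}$, where $|w|=w_1+w_2+w_3$. Form $E^+$ and $F^+$ from
$$\{(e,w)\in E\times\Delta:\ w_1>0\Rightarrow e\in A_1,\ \ w_3>0\Rightarrow e\in A_3\},$$
$$\{(f,w)\in F\times\Delta:\ w_2>0\Rightarrow f\in A_2,\ \ w_3>0\Rightarrow f\in A_3'\}$$
by collapsing $\{|w|=1\}$ to a point $*$.

These spaces are periodic. Their cores come from $B_E\times\Delta$ and $B_F\times\Delta$. Their tails add the points with $a\ge1$ and $b\geq1$, with heights $a-1$ and $b-1$. The products leave $w$ unchanged. Note that they preserve $A_3$, $A_3'$ and their complements.

Let $I\subset\mathbb R^N$ be a cube containing $D\cup\{0\}$, and put $X=E^+\times F^+\times I$. Put
$$\widetilde M=\{(x,w)\in M\times\Delta:\ w_i>0\Rightarrow x\in Z_i\}.$$
Let $K$ be the union of $\{(*,*,y):y\in Y\setminus V\}$ and the image of $\widetilde M$ under
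$$(e,f,w)\mapsto([e,w],[f,w],|w|\pi_0(e,f)).$$
The last entry is read as $0$ if $w=0$. The map is continuous, so $K$ is compact.

For $\xi=([e,w],[f,\bar w],v)$ near $K$, write $m=|w|$. If $m\le3/4$, we may assume that $(e,f)\in W$ and $|w_i-\bar w_i|<1/100$. If also $m\ge1/5$, then $w_i,\bar w_i>0$ for some $i$. In that case $\pi_0(e,f)\in D$ by (4.2), and this point is near $v/m$. So we can define
$$\pi(\xi)=\begin{cases}\pi_0(e,f),&m\le1/2,\\ \varrho\big((3-4m)\pi_0(e,f)+(4m-2)v/m\big),&1/2\le m\le3/4,\\ \varrho(v/m),&m\ge3/4.\end{cases}$$

By (4.3), the fibre of $\pi|_K$ over $y\in V$ is a point. For $y\notin V$, let $\widetilde M_y$ be the part of $\widetilde M$ where $\pi_0=y$, and let $\widetilde M_y'$ be its part with $|w|=1$. The fibre is $\widetilde M_y/\widetilde M_y'$, or a point if these sets are empty. Both sets project onto $M\cap\pi_0^{-1}(y)\subset Z$ with nonempty convex fibres. By (F1), $\check H^*(\widetilde M_y,\widetilde M_y')=0$. This proves (i).

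*Step 4. Two families of paths.* By (F4), $E\setminus B_E$ and $F\setminus B_F$ have connections. Let $\mu$ be their product. Choose an open neighbourhood $\mathcal N$ of the diagonal of $\Omega$ on which $\mu(x,x',\cdot)$ stays within $\frac12\operatorname{dist}(x,(E\times F)\setminus\Omega)$ of $x$.

On the metric space $(W\times W)\setminus\{(x,x):x\notin\Omega\}$, choose a continuous function $\delta$ with values in $[0,2]$. Require it to vanish on the diagonal of $\Omega$, and the support of $2-\delta$ to lie in $\mathcal N$.

For $(x,x')$ near the diagonal of $W$, let $\gamma_j(x,x')$ be the concatenation of three paths. The first follows $c_j(x,\cdot)$ from $0$ to $\min(\delta,1)$. The third follows $c_j(x',\cdot)$ from $\min(\delta,1)$ back to $0$. The middle one is $t\mapsto c_j(\mu(x,x',t),\delta)$ if $\delta\le1$. If $\delta\ge1$, it is
$$t\mapsto\varrho\Big((2-\delta)\,c_j(\mu(x,x',t),1)+(\delta-1)\big((1-t)c_j(x,1)+t\,c_j(x',1)\big)\Big),$$
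where the first summand is omitted when $\delta=2$. For $x=x'\notin\Omega$, take the constant path.

Suppose that $(x,x')\to(x_0,x_0)$ with $x_0\notin\Omega$. Any paths $\mu$ that are used shrink to $x_0$, and $c_j(x_0,\cdot)$ is constant. So $\gamma_j$ is defined and continuous near such points as well. It joins $\pi_0(x)$ to $\pi_0(x')$, and it is constant on the diagonal.

The connection $\mu$ does not move a common coordinate. Hence (4.2) gives:

- $\gamma_0$ lies in $D$ if $x,x'$ have the same first coordinate and it belongs to $A_1$;
- $\gamma_1$ lies in $D$ if $x,x'$ have the same second coordinate and it belongs to $A_2$;
- both lie in $D$ if $x,x'\notin\Omega$.

*Step 5. Proof of (ii).* By (F3) and (F4), choose connections on $A_1$ and $A_2$ that preserve $A_1\cap A_3$ and $A_2\cap A_3'$. Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,1/40]$ and to $1$ on $[1/20,1]$.

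Let $\xi,\xi'$ be close to the same point of $K$, with $m=m(\xi)\le1/3$. Move $e$ towards $e'$ in $A_1$ up to time $\chi(\min(w_1,w_1'))$. Simultaneously move $f$ towards $f'$ in $A_2$ up to time $\chi(\min(\bar w_2,\bar w_2'))$. A positive time occurs only when both points lie in the relevant set. Call the endpoints $\tilde e,\tilde f$. Let $\lambda_0$ be the image of this motion under $\pi_0$, followed by
$$\gamma_0((\tilde e,\tilde f),(\tilde e,f'))\qquad\text{and}\qquad\gamma_1((\tilde e,f'),(e',f')).$$

We claim that $\lambda_0$ lies in $D$ if $m\ge1/4$. For some $i$, all of $w_i,\bar w_i,w_i',\bar w_i'$ are at least $1/20$, so the initial motion is mapped into $D$ by (4.2). If $i=1$, then $\tilde e=e'\in A_1$, so $\gamma_0$ lies in $D$ and $\gamma_1$ is constant. If $i=2$, then $\tilde f=f'\in A_2$, so $\gamma_0$ is constant and $\gamma_1$ lies in $D$. If $i=3$, all the pairs belong to $A_3\times A_3'$, hence lie outside $\Omega$. This proves the claim.

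For $m\ge1/4$, both $\pi(\xi)$ and $\pi(\xi')$ lie in $D$. Let $\lambda_1$ be the segment joining them in $\mathbb R^N$. Put
$$\lambda=\begin{cases}\lambda_0,&m\le1/4,\\ \varrho((4-12m)\lambda_0+(12m-3)\lambda_1),&1/4\le m\le1/3,\\ \varrho(\lambda_1),&m\ge1/3.\end{cases}$$
All the paths depend continuously on $(\xi,\xi')$ and are constant on the diagonal. So $\lambda$ is defined near the diagonal of $K$, and (ii) holds. □

Take the space $Y$ of Lemma 4.1 for $p=2$, with its free involution $g$. Put $X_0=K_0=L_0=Y$. Applying Lemma 4.2 to every factor of $X_j$ and taking products gives a space $X_{j+1}$, a compact subset of it, and a map $\pi$ into $X_j$. Let $K_{j+1}$ be the part of this compact subset lying over $K_j$.

Choose a compact neighbourhood $L_{j+1}$ of $K_{j+1}$ so small that $\pi(L_{j+1})\subset\operatorname{int}L_j$ and $\lambda$ is defined near its diagonal. For sufficiently close $x,x'\in L_{j+1}$, the path $\lambda(x,x',\cdot)$ then lies in $L_j$.

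Put $K_\infty=\varprojlim K_j$, with projections $q_j:K_\infty\to L_j$. By (F1), the map $q_0$ is onto with acyclic fibres, and $K_\infty$ is acyclic.

For a compactum $L$, let $P_n(L)$ be the compactum of probability measures with at most $n$ atoms, in the weak\* topology. We write $\pi$ also for composites in the tower, and $d$ for metrics on the $L_j$.

**Lemma 4.3** *Given $n\ge2$ and $j\geq0$, there are $k>j$, a closed neighbourhood $N$ of $P_{n-1}(L_k)$ in $P_n(L_k)$, and a map $R:N\to2^{P_{n-1}(L_j)\times Q}$ with closed graph and acyclic values, such that $R(\mu)=\{\pi_*\mu\}\times Q$ for $\mu\in P_{n-1}(L_k)$.*

*Proof* By Lemma 4.1, the symmetric group $\mathfrak S_n$ acts freely on an acyclic compactum $Z$. Choose finitely many continuous functions $\psi_c:Z\to[0,1]$ such that the sets $\{\psi_c=1\}$ cover $Z$ and each support is disjoint from its nontrivial translates. Number the pairs $(c,a)$, $1\le a\le n$, by $l=1,\dots,l_0$, and put
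$$\varphi_{l,i}(z)=\sum_{\sigma(a)=i}\psi_c(\sigma^{-1}z).$$
Then $\varphi_{l,\sigma(i)}(\sigma z)=\varphi_{l,i}(z)$, and for fixed $l$ the supports are disjoint. For all $z$ and $i$, some $\varphi_{l,i}(z)$ equals $1$.

Put $k=j+l_0$. For $x\in L_k^n$ and a probability vector $t$, let $m(x,t)$ be the minimum of all $t_i$ and all $d(x_a,x_i)$ with $a\ne i$. We work on the compact set $\Lambda=\{m\le m_0\}\times Z$, where $m_0\in(0,1/n)$ will be decreased finitely many times. Starting from $x^{(0)}=x$, we construct continuous equivariant maps $x^{(l)}:\Lambda\to L^n_{k-l}$ that equal $\pi(x)$ when $m=0$.

Suppose that $x^{(l-1)}$ is given. By compactness, there is a continuous function $\rho$ with $\rho(0)=0$, positive elsewhere, such that
$$d(x_a,x_i)=m\ \Longrightarrow\ d(x_a^{(l-1)},x_i^{(l-1)})\le\rho(m).$$
Decrease $m_0$ so that $\lambda$ is available for points at distance at most $2\rho(m)$. Put $\chi(s)=\min(1,\max(0,2-s))$. If $m>0$ and $\varphi_{l,i}(z)>0$, apply to every coordinate of $x^{(l-1)}$ the map
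$$y\mapsto\lambda\Big(y,\ x_i^{(l-1)},\ \varphi_{l,i}(z)\,\chi\big(d(y,x_i^{(l-1)})/\rho(m)\big)\Big).$$
It is read as $\pi(y)$ when the last argument is zero. In all other cases apply $\pi$. This defines $x^{(l)}$. It is continuous at $m=0$ because $\rho(0)=0$ and $\lambda$ is constant on the diagonal.

Each step applies one map to all coordinates, so equal coordinates stay equal. If $m=d(x_a,x_i)>0$, these two coordinates merge at a step with $\varphi_{l,i}(z)=1$. If $m=t_i$, the $i$th weight below vanishes. Hence
$$\Theta(x,t,z)=\sum_a\frac{t_a-m}{1-nm}\,\delta_{x_a^{(l_0)}}$$
is a continuous invariant map into $P_{n-1}(L_j)$.

The function $m$ descends to $P_n(L_k)$, with zero set $P_{n-1}(L_k)$. Put $N=\{m\le m_0\}\subset P_n(L_k)$. The compactum $\Lambda/\mathfrak S_n$ maps onto $N$, with fibre homeomorphic to $Z$ wherever $m>0$. Fix an embedding $\iota:\Lambda/\mathfrak S_n\to Q$.

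For $m(\mu)>0$, let $R(\mu)$ be the image of the fibre under $(\Theta,\iota)$. For $m(\mu)=0$, put $R(\mu)=\{\pi_*\mu\}\times Q$; this set contains the image of the fibre. All values are acyclic, and the graph is a union of two compact sets. □

*Proof of Theorem 4.1* Let $\mathcal M$ be the vector space of finitely supported signed measures on $K_\infty$. Give it the inductive limit topology of the weak\* compacta $\{\sum_{i\le n}t_i\delta_{x_i}:|t_i|\le n\}$. Finite products commute with inductive limits of increasing sequences of compact Hausdorff spaces, so this is a Hausdorff vector topology. The convex set $\mathcal P$ of probability measures is closed. It therefore has the inductive limit topology of the sets $P_n(K_\infty)$. Identify $K_\infty$ with the set of Dirac measures.

Starting from $j_1=0$, Lemma 4.3 gives indices $j_n$ and maps $R_n$ from sets $N_n\subset P_n(L_{j_n})$ to $P_{n-1}(L_{j_{n-1}})\times Q$. Define open sets
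$$U_1=P_1(Y)=Y,\qquad U_n=\{\mu\in\operatorname{int}N_n:R_n(\mu)\subset U_{n-1}\times Q\}.$$
For $\mu\in P_n(K_\infty)$ and $i\ge n$, put $\mu^i=(q_{j_i})_*\mu$. Since $R_{i+1}(\mu^{i+1})=\{\mu^i\}\times Q$, the condition $\mu^i\in U_i$ does not depend on $i\ge n$. It defines an open set $U\subset\mathcal P$ containing $K_\infty$.

For $\mu\in U\cap P_n(K_\infty)$, let $\Xi(\mu)$ consist of the sequences $\gamma=(\nu_i,c_i)_{i\ge1}$ in the compactum $\prod_i(P_i(L_{j_i})\times Q)$ such that
$$\nu_i=\mu^i\quad(i\ge n),\qquad(\nu_i,c_i)\in R_{i+1}(\nu_{i+1})\quad(i\ge1).$$
This set does not depend on the choice of $n$. It is the product of a Hilbert cube and a space obtained from a point by $n-1$ successive extensions with acyclic fibres. So it is acyclic by (F1). The graph of $\Xi$ over $U\cap P_n(K_\infty)$ is relatively closed.

Fix an embedding $\iota$ of the compactum of sequences into $Q$. Put
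$$\Psi(\mu)=\begin{cases}\{(x,\iota(\gamma)):\gamma\in\Xi(\mu),\ x\in K_\infty,\ q_0(x)=g(\nu_1)\},&\mu\in U,\\ K_\infty\times Q,&\mu\in\mathcal P\setminus U.\end{cases}$$
The values are compact. They are acyclic by (F1) and the properties of $q_0$. Since $U$ is open, the graph over each $P_n(K_\infty)$ is closed. So $\Psi$ is usc on each of these sets, and hence on $\mathcal P$.

Thus $\Phi(\mu,c)=\Psi(\mu)$ is a compact usc map of the convex set $\mathcal P\times Q\subset\mathcal M\times\mathbb R^{\mathbb N}$ into itself, with acyclic values. At a fixed point we would have $\mu=\delta_x\in U$. This forces $\nu_1=q_0(x)$, and so $q_0(x)=g(q_0(x))$. That is impossible because $g$ is free.

It remains to obtain metrizability. Take a countable base $(O_l)$ of $K_\infty\times Q$ that is closed under finite unions. The space $\mathcal M$ is a countable union of compacta, so it is hereditarily Lindelöf. Hence countably many continuous F-seminorms suffice to make all the sets $\{\mu\in\mathcal P:\Psi(\mu)\subset O_l\}$ open in $\mathcal P$.

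Add the seminorms $|\int f\,d\mu|$, with $f$ running through a countable dense subset of $C(K_\infty)$. The resulting vector topology is metrizable and coarser than the original one. It agrees with the original topology on the compact set $K_\infty$, and $\Phi$ remains usc. □

**Remark 4.1** The convex set just constructed is not claimed to be compact. Only the map is compact, which is the setting of [10]. By Lemma 3.3, for every prime $p$ some value of $\Phi$ fails to be $\mathbb F_p$-acyclic.
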